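# Approximation forte d'estimateurs à noyau de la loi et du quantile conditionnels pour des données associées par leurs versions i.i.d.

Claude

*Autonomous unpublished manuscript*

# Strong approximation of kernel conditional distribution and quantile estimators for associated data by their i.i.d. versions

**RÉSUMÉ.** Pour une suite associée stationnaire à covariances géométriquement décroissantes, et sous des bornes locales sur les densités, nous couplons l'estimateur à noyau de la fonction de répartition conditionnelle avec celui d'une suite i.i.d. L'erreur est optimale dans le pire des cas, aux logarithmes près.

**ABSTRACT.** Consider a stationary associated sequence in $\mathbb R^d\times\mathbb R$ with geometrically decaying covariances. Near a compact set of covariate values, assume that the joint density, the covariate density and the pair densities of the covariates are bounded, and that the covariate density is bounded away from zero. We construct one i.i.d. sequence with the same marginal law such that the kernel conditional distribution estimators of the two sequences differ almost surely by
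$$O\big(\log^{d+6}N/(Nh^d)+\log^{5/2}N/\sqrt N\big),$$
uniformly over the compact set, the response and all small bandwidths $h$. The kernel is a product of compactly supported densities of bounded variation. In general neither term can be reduced by more than a power of $\log N$. Under smoothness and positivity conditions the bound, when it tends to zero, extends to conditional quantiles.

**MOTS-CLÉS.** Association, approximation forte, estimateur à noyau, quantile conditionnel.

**KEYWORDS.** Association, conditional quantile, kernel estimator, strong approximation.

## Introduction

Reference curves and prediction intervals are often obtained by inverting a kernel estimator $F_N(y|\mathbf x)$ of a conditional distribution function (df). For independent data, much more than the order of its uniform error is known. See the exact almost sure (a.s.) laws of [EINMAHL and MASON 2000] and the uniform in bandwidth bounds of [EINMAHL and MASON 2005].

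We study associated data in the sense of [ESARY et al. 1967]: any two square-integrable, coordinatewise non-decreasing functions of finitely many observations have non-negative covariance. Such sequences need not be mixing. Uniform rates for their density estimators appear in [MASRY 2002]. For the conditional df, Theorem 1 of [ADJOUDJ and TATACHAK] states that
$$\sup_{\mathbf x\in\Omega_0}\sup_{a\le y\le b}|F_N(y|\mathbf x)-F(y|\mathbf x)|=O\Big(\sqrt{\tfrac{\log N}{Nh_K^d}}+h_K^2+h_H^2\Big)\quad\text{a.s.}\tag{1}$$
It assumes geometric covariance decay, smoothness, and bounded pair densities both for the covariates and for the full observations. Its bandwidth conditions include $Nh_K^d/\log^5N\to\infty$ and $Nh_Hh_K^d\to\infty$.

We replace (1) by a pathwise comparison. Under geometric decay and local density bounds, there is a single i.i.d. sequence whose estimator $F_N^*$ is within $(Nh_K^d)^{-1}+N^{-1/2}$ of $F_N$, up to logarithms (Theorem 1). For $h_K=N^{-\theta}$ with $0<\theta<1/d$, this is smaller than the stochastic term of (1) by a power of $N$. Both orders are attained in an example (Theorem 2). We also obtain (1) for all small bandwidths, with no pair density for the full observations (Corollary 1).

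The closest earlier result known to us is [NEUMANN 1998], where a bound of the same two-term shape is proved for density estimators. See also [NEUMANN and KREISS 1998] for autoregression. Neumann assumes geometric absolute regularity together with conditions on the conditional density of an observation given its past. Under those hypotheses he needs fewer logarithms, and his two samples share most of their points. We require neither mixing nor conditional densities given the past, and one i.i.d. sequence serves for all $N$. Our proof also applies to absolutely regular sequences (Remark 2).

The proof couples both samples with the same Gaussian vector. The multivariate Gaussian couplings of [DEDECKER et al. 2014] and [CATTANEO and YU 2024] lose powers of the sample size in general dimension, so we prove a suitable one in Lemma 2. It uses transport along a Gaussian interpolation, as in [LEDOUX et al. 2015], [BONIS 2020] and [FANG and KOIKE 2023]. Stein's method was brought to strong approximation by [CHATTERJEE 2012], and our dyadic encoding of boxes is standard in discrepancy theory [MATOUŠEK et al. 2020]. Lemma 3 is the step that removes the serial covariances at cost $N^{-1/2}$, up to logarithms.

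Section 1 defines the estimators and Section 2 states the results. Section 3 gives examples and the lower bound. All proofs are in Section 4.

## 1. Notation and estimates

Let $\xi_i=(\mathbf X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\ge1$, have common law $P$. Write $f$ for the density of $\xi_1$ and $v$ for that of $\mathbf X_1$. Put
$$F_1(\mathbf x,y)=\int_{-\infty}^yf(\mathbf x,t)\,dt,\qquad F(y|\mathbf x)=\frac{F_1(\mathbf x,y)}{v(\mathbf x)},\qquad q_p(\mathbf x)=\inf\{y:F(y|\mathbf x)\ge p\}.$$
With $K_d(\mathbf z)=\prod_kK(z^k)$ and $0/0=0$, the estimators are
$$F_N(y|\mathbf x)=\frac{\sum_{i\le N}K_d\big(\frac{\mathbf x-\mathbf X_i}{h_K}\big)H\big(\frac{y-Y_i}{h_H}\big)}{\sum_{i\le N}K_d\big(\frac{\mathbf x-\mathbf X_i}{h_K}\big)},\qquad q_{p,N}(\mathbf x)=\inf\{y:F_N(y|\mathbf x)\ge p\}.$$
We allow $h_H=0$, in which case the factor $H$ means $\mathbb 1_{Y_i\le y}$.

Let $\nu_N=\sum_{i\le N}\delta_{\xi_i}$. A star marks the same objects computed from a second sequence $(\xi_i^*)$. Dependence is measured by
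$$\rho(s)=\sup_{|i-j|\ge s}\sum_{k,l=1}^{d+1}\operatorname{cov}(\xi_i^k,\xi_j^l),\qquad m_N=\min\{m\ge1:\rho(m)\le N^{-(10d+32)}\}.$$
We write $L=\log N$. The letters $c,C$ denote non-random positive constants whose values may vary. A box is a product of intervals, and $|B|$ is its volume.

## 2. Main results

### 2.1. Assumptions

Let $\Omega_0\subset\mathbb R^d$ be compact and let $\Omega_1\supset\Omega_0$ be bounded and open.

**(A1)** $(\xi_i)$ is strictly stationary, square-integrable and associated, and $\rho(s)\to0$.

**(A2)** $f$ is bounded on $\Omega_1\times\mathbb R$, and $c\le v\le C$ on $\Omega_1$. The pairs $(\mathbf X_1,\mathbf X_{1+j})$ have densities on $\Omega_1^2$ that are bounded uniformly in $j\ge1$.

**(A3)** $K$ is a probability density of bounded variation that vanishes outside $[-1,1]$, and $H$ is a df.

**(A4)** $\rho(s)\le\tau_0e^{-\tau s}$ for some $\tau_0,\tau>0$.

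**(A5)** $K$ and $dH$ have mean zero, and $dH$ has compact support. For an open interval $J\supset[a,b]$, the functions $v$ and $F_1$ have bounded continuous second derivatives on $\Omega_1$ and $\Omega_1\times J$ respectively.

**(A6)** $f\ge c$ on $\Omega_1\times J$.

#### 2.1.1. Comments on the assumptions

Theorem 1 needs only (A1)–(A3). Condition (A4) is (H4) of [ADJOUDJ and TATACHAK], and it gives $m_N=O(L)$. Their bandwidth condition (H1) and their condition (H8) on the density of $(\xi_1,\xi_{1+j})$ are not used.

Our wording differs from theirs on three points, each of which matches what their proofs use. We impose the density bounds on a neighbourhood of $\Omega_0$. We put the smoothness condition on $F_1$. Finally, we assume bounded variation in place of Hölder continuity, which covers the Lipschitz kernels used in their Lemma 1.

### 2.2. Strong uniform approximation

Fix a finite union $\Omega$ of half-open dyadic cubes whose interior contains $\Omega_0$ and whose closure lies in $\Omega_1$. Let $\mathcal R$ be the class of sets $R=B\times\{t\in\mathbb R:t\le y\}$, where $B\subset\Omega$ is a box and $y\in[-\infty,\infty]$. Fix $h_0>0$ such that $\Omega_0+[-h_0,h_0]^d\subset\Omega$.

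**PROPOSITION 1–** *Under (A1)–(A2), on an enlarged probability space there is an i.i.d. sequence $(\xi_i^*)$ with law $P$ such that a.s., for all large $N$ and all $R\in\mathcal R$,*
$$|\nu_N(R)-\nu_N^*(R)|\le C\big(m_N^2L^{d+4}+m_NL^{3/2}\sqrt N\,|B|\big).$$

**THEOREM 1–** *Under (A1)–(A3), the sequence of Proposition 1 has the following property. Almost surely, for all large $N$, simultaneously for all $0<h_K\le h_0$ and $h_H\ge0$,*
$$\sup_{\mathbf x\in\Omega_0}\sup_{y\in\mathbb R}|F_N(y|\mathbf x)-F_N^*(y|\mathbf x)|\le Cr_N,\qquad r_N:=\frac{m_N^2L^{d+4}}{Nh_K^d}+\frac{m_NL^{3/2}}{\sqrt N}.$$
*If (A4) also holds, then $r_N\le C\big(L^{d+6}/(Nh_K^d)+L^{5/2}/\sqrt N\big)$.*

**COROLLARY 1–** *Under (A1)–(A5) there is $h_1>0$ such that a.s., for all large $N$, simultaneously for all $0<h_K\le h_1$ and $0\le h_H\le h_1$,*
$$\sup_{\mathbf x\in\Omega_0}\sup_{a\le y\le b}|F_N(y|\mathbf x)-F(y|\mathbf x)|\le C\Big(\sqrt{\tfrac{L}{Nh_K^d}}+h_K^2+h_H^2\Big).$$

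**COROLLARY 2–** *Assume (A1)–(A3), (A5) and (A6), and let $h_K$, $h_H$ and $r_N$ tend to zero. Then*
$$\sup\big\{|q_{p,N}(\mathbf x)-q^*_{p,N}(\mathbf x)|:\ \mathbf x\in\Omega_0,\ 0<p<1,\ q_p(\mathbf x)\in[a,b]\big\}=O(r_N)\quad\text{a.s.}$$

**REMARK 1–** Assume (A1)–(A4) and $h_K\asymp N^{-\theta}$ with $0<\theta<1/d$. Then $r_N\sqrt{Nh_K^d}=O(N^{-c})$. Consider any a.s. or distributional limit theorem for the maximal deviation of $F_N^*$ over $\Omega_0$, with norming $\sqrt{Nh_K^d}$ times a power of $L$. It then holds for $F_N$ with the same constants.

**REMARK 2–** Association enters only through Lemma 1. For a stationary absolutely regular sequence with coefficients $\beta(s)$, that lemma holds with $\varepsilon=3\beta(m)$: compare both laws with the product of the laws of past, present and future. All the results above therefore hold for such sequences, with $\beta$ in place of $\rho$.

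**REMARK 3–** If $\rho(s)=O(s^{-\alpha})$, then $m_N=O(N^{(10d+32)/\alpha})$, so Theorem 1 remains informative for large $\alpha$. We do not claim that this exponent, or the powers of $L$, are optimal.

## 3. Explicit models

Each model below is a non-decreasing function of independent variables, hence associated. Each satisfies (A1), (A2) and (A4) with $\Omega_0=[0,1]^d$ and $\Omega_1=(-1,2)^d$.

### 3.1. Unidimensional case

*Model 1.* Let the $X_i$ be i.i.d. uniform on $[-1,2]$. Let $Y_i=X_i+\sum_{j\ge0}2^{-j-1}\epsilon_{i-j}$, where the $\epsilon_i$ are independent fair Bernoulli variables, independent of the $X_i$. The noise determines its own past, so the sequence is not strongly mixing [ANDREWS 1984]. The law of $\xi_i$ given the past is singular.

*Model 2.* Let $(X_i)$ be a stationary Gaussian AR(1) sequence with coefficient in $(0,1)$, and let $Y_i=X_{i+1}$. Then $(\xi_1,\xi_2)$ has no density, so (H8) fails.

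### 3.2. A lower bound in every dimension

*Model 3.* Let the $\mathbf X_i$ be i.i.d. uniform on $[-1,2]^d$. Let $Y_i=\epsilon_i+\epsilon_{i+1}$, where the $\epsilon_i$ are i.i.d. standard normal and independent of the covariates.

**THEOREM 2–** *In Model 3, assume (A3), $h_K\to0$, $h_H\to0$ and $Nh_K^d/L\to\infty$. Let $(\xi_i^*)$ be any i.i.d. sequence with law $P$ on the same probability space, and put $\mathcal D_N=\sup_{\mathbf x\in\Omega_0,\,y\in\mathbb R}|F_N-F_N^*|$. There is $c>0$, depending only on $d$ and $K$, such that:*

*(i) $\liminf_N\mathbb P(\mathcal D_N\ge c/\sqrt N)\ge c$;*

*(ii) if $K=\frac12\mathbb 1_{[-1,1]}$ and $h_H=0$, then $\liminf_N\mathbb P\big(\mathcal D_N\ge c/(Nh_K^d)+c/\sqrt N\big)\ge c$.*

## 4. Auxiliary results and proofs

We use three published results.

**(F1)** [BULINSKI and SHASHKIN 2007, Ch. 1, Theorem 5.3]. Let $\varphi,\psi$ be Lipschitz functions of a finite square-integrable associated family $(V_k)$, with coordinatewise Lipschitz constants $\mathrm{Lip}_k$. Then $|\operatorname{cov}(\varphi,\psi)|\le\sum_{k,l}\mathrm{Lip}_k(\varphi)\mathrm{Lip}_l(\psi)\operatorname{cov}(V_k,V_l)$.

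**(F2)** A case of [TROPP 2012, Theorem 1.1]. Take independent positive semidefinite $\kappa\times\kappa$ matrices of norm at most $1/q$, whose expectations sum to a matrix $\preceq I$. Their sum has norm greater than $e^2$ with probability at most $\kappa e^{-q}$.

**(F3)** [AMBROSIO et al. 2008, Theorem 8.2.1]. Let $(\pi_t)_{0\le t\le1}$ be weakly continuous probability laws on $\mathbb R^\kappa$. Let $\mathsf v_t$ be a Borel vector field with $\int_0^1\!\int|\mathsf v_t|^{3/2}d\pi_t\,dt<\infty$ and $\partial_t\pi_t+\operatorname{div}(\mathsf v_t\pi_t)=0$ in distributions. Then there is a random absolutely continuous curve $\Upsilon$ with $\Upsilon_t\sim\pi_t$ for all $t$ and $\dot\Upsilon_t=\mathsf v_t(\Upsilon_t)$ for a.e. $t$.

Two random elements are called *$\varepsilon$-independent* if their joint law is within $\varepsilon$ of the product of their laws in total variation.

*Grids.* For large $M=2^n$, cut $\Omega$ into dyadic cubes of side $1/M$. Cut $\mathbb R$ into intervals, closed on the right, at the $j/M$-quantiles of $Y_1$ given $\mathbf X_1\in\Omega$, for $0<j<M$. The products of these pieces, together with $\Omega^c\times\mathbb R$, are the *cells*. These partitions are nested in $n$, and each has at most $CM^{d+1}$ cells. Let $c_i$ be the cell containing $\xi_i$.

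A *grid set* is a member of $\mathcal R$ that is a union of cells. There are at most $CM^{2d+1}$ grid sets. Every $R\in\mathcal R$ lies between two of them:
$$R^-\subset R\subset R^+,\qquad P(R^+\setminus R^-)\le C/M,\qquad |B^+|\le|B|+C/M.\tag{2}$$

For an i.i.d. sequence, apply Bernstein's inequality to all differences of two grid sets, with $N\le M<2N$. The Borel–Cantelli lemma and (2) show that a.s., for large $N$ and all $R,R'\in\mathcal R$,
$$|\nu_N^*(R\setminus R')-NP(R\setminus R')|\le C\big(\sqrt{NP(R\setminus R')L}+L\big).\tag{3}$$

**LEMMA 1–** *Assume (A1)–(A2). Let $I\subset[i,j]\subset[1,M]$, and let $\chi$ be a function of $(c_l)_{l\in I}$ taking at most $M'$ values. Let $\delta>0$ be smaller than a fixed constant. Then $\chi$ and $\mathbf c=(c_l:l\le M,\ l\notin[i-m,j+m])$ are $\varepsilon$-independent, with*
$$\varepsilon=C\big(M'|I|M\rho(m)\delta^{-2}+M^2\delta\big).$$

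### 4.1. Proof of Lemma 1

Add to each $\xi_l$ an independent vector uniform on $[-\delta,\delta]^{d+1}$, and let $\tilde\chi,\tilde{\mathbf c}$ be the resulting variables. The cell of $\xi_l$ can change only if $\mathbf X_l\in\Omega_1$ and some coordinate of $\xi_l$ is within $\delta$ of one of $O(M)$ cut points. By (A2) this has probability at most $CM\delta$. So the joint law and the product law each change by at most $CM^2\delta$.

Given the data, $\tilde\chi$ and $\tilde{\mathbf c}$ are independent. The conditional probabilities of $\{\tilde\chi=z\}$ and $\{\tilde{\mathbf c}\in E_z\}$ are $1/\delta$-Lipschitz in each coordinate on which they depend. By (F1), the indicators of these events have covariance at most $|I|M\rho(m)\delta^{-2}$ in absolute value. Every event for $(\tilde\chi,\tilde{\mathbf c})$ has the form $\bigcup_z\{z\}\times E_z$. Summing over $z$ ends the proof. □

The Gaussian vector in the next lemma has the covariance that the sum would have if its terms were independent.

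**LEMMA 2–** *Let $M\ge3$, $1\le m<M$ and $q\ge2\log M$. Let $T_i\in\mathbb R^\kappa$ be centred with $|T_i|\le1$, indexed by an interval of at most $M$ integers. Let $\Xi$ be a finite-valued variable. Suppose that, whenever $i\le j\le i+m$, the pair $(T_i,T_j)$ is $\varepsilon$-independent of $(\Xi,(T_l)_{l\notin[i-m,j+m]})$.*

*Put $S=\sum_iT_i$ and $D=\sum_i\mathbb ET_iT_i^\top$. Let $A$ be any matrix with*
$$A+A^\top=\sum_{0<|i-j|\le m}\mathbb ET_iT_j^\top,$$
*and set $[w]_A=\sup\{w^\top Au:u^\top Du\le1\}$. Let $\mathcal W\subset\mathbb R^\kappa$ be finite. Then one can construct $G\sim\mathcal N(0,D)$, independent of $\Xi$, such that*
$$|\langle w,S-G\rangle|\le C\big(q^2m^2|w|+\sqrt q\,[w]_A\big)\quad\text{for all }w\in\mathcal W,$$
*outside an event of probability at most $C\big((|\mathcal W|+M^2\kappa)e^{-q}+M^2\sqrt\kappa\,\varepsilon\big)$. The constant $C$ is absolute.*

### 4.2. Proof of Lemma 2

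*Step 1: interpolation.* Put
$$U_i=\sum_{|j-i|\le m}T_j,\qquad V_i=\sum_{|j-i|\le2m}T_j,\qquad\sigma=9m\sqrt q.$$
Take a copy $(T_i',U_i')_i$ of $(T_i,U_i)_i$, standard Gaussian vectors $Z_1,Z_2,Z_3$, and variables $\lambda,\lambda'$ uniform on $[0,1]$. All of these are independent of each other and of $(T,\Xi)$. For $t\in[0,1]$ let
$$s=\sqrt{1-t},\qquad\Gamma=\tfrac13(tD+\sigma^2I),\qquad W=W_t=sS+\Gamma^{1/2}(Z_1+Z_2+Z_3),$$
$$\zeta_k=\Gamma^{-1/2}Z_k,\qquad\ell(\theta)=\exp\big(-\langle\theta,\zeta_3\rangle-\tfrac12\theta^\top\Gamma^{-1}\theta\big).$$
Let $\theta,\beta$ be vectors independent of the $Z_k$. We use two Gaussian identities inside expectations.

- Replacing the argument $W$ by $W-\theta$ amounts to multiplying by $\ell(\theta)$.
- Differentiating in direction $\beta$ amounts to multiplying by $\langle\beta,\zeta_1\rangle$. For a second derivative we use $\zeta_2$.

Let $\phi$ be smooth with compact support. It may also depend on $\Xi$. For $0<t<1$,
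$$-2\frac d{dt}\mathbb E\phi(W)=s^{-1}\sum_i\mathbb E\nabla\phi(W)[T_i]-\mathbb E\operatorname{tr}\big(D\nabla^2\phi(W)\big).$$
Expand $\nabla\phi(W)$ around $W-sU_i$, with $\lambda$ as integration variable. Since $\sum_i\mathbb ET_i'U_i'^\top=D+A+A^\top$, the right side equals $\mathscr I_1+\mathscr I_2+\mathscr I_3+\mathscr I_4$, where
$$\begin{aligned}
\mathscr I_1&=s^{-1}\sum_i\mathbb E\nabla\phi(W-sU_i)[T_i],\\
\mathscr I_2&=\sum_i\mathbb E\big\{\nabla^2\phi(W-sV_i)[T_i,U_i]-\nabla^2\phi(W-sV_i)[T_i',U_i']\big\},\\
\mathscr I_3&=\sum_i\mathbb E\big(\nabla^2\phi(W-s\lambda U_i)-\nabla^2\phi(W-sV_i)\big)[T_i,U_i]\\
&\quad+\sum_i\mathbb E\big(\nabla^2\phi(W-sV_i)-\nabla^2\phi(W)\big)[T_i',U_i'],\\
\mathscr I_4&=2\,\mathbb E\operatorname{tr}\big(A\nabla^2\phi(W)\big).
\end{aligned}$$
We shall write each $\mathscr I_k$ as $\mathbb E\langle\nabla\phi(W),J_k\rangle$, with $J_k$ not depending on $\phi$.

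*Step 2: the terms $\mathscr I_1,\mathscr I_2,\mathscr I_4$.* By the two identities we may take
$$J_1=s^{-1}\sum_i\ell(sU_i)T_i,\qquad J_2=\sum_i\ell(sV_i)\big(\langle U_i,\zeta_1\rangle T_i-\langle U_i',\zeta_1\rangle T_i'\big),\qquad J_4=2A\zeta_1.$$
Let $\psi(W,\Xi)$ be a measurable vector field with $|\psi|\le1$. In $\mathbb E\langle\psi,J_1\rangle$ and $\mathbb E\langle\psi,J_2\rangle$, turn the factors $\ell$ back into shifts and condition on the $Z_k$.

The vector $W-sU_i$ involves only the $T_l$ with $|l-i|>m$, and $T_i$ is centred. So $\varepsilon$-independence gives $|\mathbb E\langle\psi,J_1\rangle|\le2M\varepsilon/s$.

The vector $W-sV_i$ involves only the $T_l$ with $|l-i|>2m$. Expanding $U_i$ and treating each pair $(T_i,T_j)$ separately gives $|\mathbb E\langle\psi,J_2\rangle|\le6Mm\varepsilon\,\mathbb E|\zeta_1|$. Since $\mathbb E|\zeta_1|\le\sqrt{3\kappa}/\sigma$, we obtain
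$$\mathbb E\big|\mathbb E[J_1+J_2\mid W,\Xi]\big|\le CM\sqrt\kappa\,\varepsilon/s.\tag{4}$$

The variable $\langle w,J_4\rangle$ is Gaussian with standard deviation $2|\Gamma^{-1/2}A^\top w|$. As $\Gamma\succeq tD/3$,
$$\|\langle w,J_4\rangle\|_q\le C\sqrt{q/t}\,[w]_A.\tag{5}$$

*Step 3: a good event.* Split the indices into residue classes $\mathcal C$ modulo $m+1$. By induction, the law of $(T_i)_{i\in\mathcal C}$ is within $|\mathcal C|\varepsilon$ of the product of its marginals. Put
$$\Lambda_{\mathcal C}=\sum_{i\in\mathcal C}\mathbb ET_iT_i^\top+\frac{\sigma^2}{m+1}I.$$
The matrices $\Lambda_{\mathcal C}^{-1/2}T_iT_i^\top\Lambda_{\mathcal C}^{-1/2}$ have norm at most $(m+1)/\sigma^2\le1/q$. Apply (F2) under the product law and sum over the classes. The event
$$\mathcal E=\Big\{\sum_iT_iT_i^\top\preceq e^2(D+\sigma^2I)\ \text{ and }\ \sum_iT_i'T_i'^\top\preceq e^2(D+\sigma^2I)\Big\}$$
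then satisfies $\mathbb P(\mathcal E^c)\le2M(\varepsilon+\kappa e^{-q})$.

*Step 4: the term $\mathscr I_3$.* With $\lambda'$ as integration variable, $\mathscr I_3$ is a sum of two expressions
$$\sum_i\mathbb E\nabla^3\phi(W-\theta_i)[\alpha_i,\beta_i,\gamma_i].$$
Here $(\alpha_i,\beta_i)$ is $(T_i,U_i)$ or $(T_i',U_i')$. The vectors $\theta_i,\gamma_i$ are combinations of the $T_j$, $|j-i|\le2m$, with coefficients in $[-1,1]$ that depend only on $t,\lambda,\lambda'$.

Let $\mu_l=2^l\sigma^2$ for $0\le l\le\lceil\log_2M\rceil$. Let $\Pi_l$ be the spectral projection of $D$ on $(\mu_{l-1},\mu_l]$, or on $[0,\mu_0]$ when $l=0$. These projections sum to $I$, because $\|D\|\le M$. Since $\sigma^2\ge\mu_l/(2M)$,
$$|\Gamma^{-1/2}\Pi_l\beta|^2\le\frac{C|\beta|^2}{\mu_l(t+1/M)}.\tag{6}$$
By the symmetry of $\nabla^3\phi$,
$$\nabla^3\phi[\alpha,\beta,\gamma]=\sum_l\nabla^3\phi[\Pi_{\le l}\alpha,\Pi_l\beta,\gamma]+\sum_l\nabla^3\phi[\Pi_{<l}\beta,\Pi_l\alpha,\gamma].$$
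Hence $J_3$ can be taken as a sum of four vectors of the form
$$\tilde J=\sum_i\sum_l\ell(\theta_i)\langle\Pi_l\beta_i,\zeta_1\rangle\langle\gamma_i,\zeta_2\rangle\,\Pi_{\le l}\alpha_i.$$
In two of them $\alpha_i$ and $\beta_i$ are exchanged and $\Pi_{<l}$ replaces $\Pi_{\le l}$. The estimates below cover all four.

We have $\langle w,\tilde J\rangle=Z_1^\top QZ_2$, where
$$Q=\sum_i\ell(\theta_i)\,e_i(\Gamma^{-1/2}\gamma_i)^\top,\qquad e_i=\sum_l\langle\Pi_{\le l}w,\alpha_i\rangle\Gamma^{-1/2}\Pi_l\beta_i.$$
The Hilbert–Schmidt norm of $Q$ satisfies
$$\|Q\|_{HS}^2\le\Big(\sum_i\ell(\theta_i)^2|e_i|^2\Big)\Big\|\sum_i\Gamma^{-1/2}\gamma_i\gamma_i^\top\Gamma^{-1/2}\Big\|.\tag{7}$$
On $\mathcal E$, the Cauchy–Schwarz inequality bounds each of $\sum\gamma_i\gamma_i^\top$, $\sum U_iU_i^\top$ and $\sum U_i'U_i'^\top$ by $Cm^2(D+\sigma^2I)$. So the last factor of (7) is at most $Cm^2/t$.

The summands of $e_i$ are orthogonal. One of $\alpha_i,\beta_i$ is a single $T_i$ or $T_i'$, and the other is a sum of at most $3m$ such vectors. By (6), on $\mathcal E$,
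$$\sum_i|e_i|^2\le\frac{Cm^2}{t+1/M}\sum_l\frac1{\mu_l}\sum_{k\le l}\mu_k|\Pi_kw|^2\le\frac{Cm^2|w|^2}{t+1/M}.$$

Next, $\theta_i^\top\Gamma^{-1}\theta_i\le75m^2/\sigma^2\le1/q$. So the $L^q$ norm of $\ell(\theta_i)$ with respect to $Z_3$ is at most $e^{1/2}$. For fixed $Q$, Gaussian hypercontractivity gives $\|Z_1^\top QZ_2\|_q\le q\|Q\|_{HS}$. Minkowski's inequality in $L^{q/2}$, applied to (7), now yields
$$\|\langle w,J_3\rangle\mathbb 1_{\mathcal E}\|_q\le\frac{Cqm^2|w|}{\sqrt{t(t+1/M)}}.\tag{8}$$
Bounding $\tilde J$ term by term gives $\mathbb E[\,|J_3|\mid T,T']\le CM(\log M)m^2/\sigma^2\le CM$. Therefore
$$\mathbb E|J_3|\mathbb 1_{\mathcal E^c}\le CM^2(\varepsilon+\kappa e^{-q}).\tag{9}$$

*Step 5: transport.* Define
$$\mathsf v_t'=-\tfrac12\mathbb E[J_3\mathbb 1_{\mathcal E}+J_4\mid W_t,\Xi],\qquad\mathsf v_t''=-\tfrac12\mathbb E[J_1+J_2+J_3\mathbb 1_{\mathcal E^c}\mid W_t,\Xi].$$
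Given each value of $\Xi$, the laws of $W_t$ solve the continuity equation with field $\mathsf v_t'+\mathsf v_t''$. This field has $L^2$ norm $O((1-t)^{-1/2})$, so (F3) applies. We obtain a curve $\Upsilon$ such that $(\Upsilon_t,\Xi)$ has the law of $(W_t,\Xi)$.

By gluing conditionally on $\Xi$, we can arrange that $\Upsilon_0=S+\sigma Z$ and $\Upsilon_1=G+\sigma Z'$. Here $Z,Z'$ are standard Gaussian, and $G\sim\mathcal N(0,D)$ given each value of $\Xi$. Thus
$$G-S=\sigma(Z-Z')+\int_0^1\mathsf v_t'(\Upsilon_t,\Xi)\,dt+\int_0^1\mathsf v_t''(\Upsilon_t,\Xi)\,dt.$$
Note that $\int_0^1(t(t+1/M))^{-1/2}dt\le2+\log M$. By (5), (8) and the inequalities of Jensen and Minkowski, the first two terms, tested against $w$, have $L^q$ norm at most $C(q^2m^2|w|+\sqrt q\,[w]_A)$. They exceed $e$ times this bound with probability at most $e^{-q}$.

By (4) and (9), the norm of the last term exceeds $1$ with probability at most $CM^2(\sqrt\kappa\,\varepsilon+\kappa e^{-q})$. A union bound over $\mathcal W$ ends the proof. □

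**LEMMA 3–** *Assume stationarity and (A2), and let $M=2^n$. For $i\ne j$ there are bilinear forms $A_{ij}$ on $L^2(P)$ such that*
$$A_{ij}(\varphi,u)+A_{ji}(u,\varphi)=\operatorname{cov}(\varphi(\xi_i),u(\xi_j)),$$
$$|A_{ij}(\mathbb 1_R,u)|\le Cn(|B|+1/M)\sqrt{\operatorname{var}u(\xi_1)}\qquad(R\in\mathcal R).$$

### 4.3. Proof of Lemma 3

Work on $(\mathbb R^{d+1},P)$. For $0\le l\le n$, let $\mathcal G_l$ be the $\sigma$-field that has $\Omega^c\times\mathbb R$ as an atom and is generated on $\Omega\times\mathbb R$ by $\mathbf x$ and $\lfloor2^lF(y|\mathbf x)\rfloor$. Let $E_l$ be conditional expectation given $\mathcal G_l$. Let $E_{-1}=0$ and let $E_{n+1}$ be the identity. Put
$$\varphi_l=(E_l-E_{l-1})\varphi,\qquad u_l=(E_l+E_{l-1})u,\qquad A_{ij}(\varphi,u)=\tfrac12\sum_{l=0}^{n+1}\operatorname{cov}(\varphi_l(\xi_i),u_l(\xi_j)).$$
The sum $A_{ij}(\varphi,u)+A_{ji}(u,\varphi)$ telescopes, which gives the first claim.

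For the second, let $\varphi=\mathbb 1_R$, and let $y_0$ be the upper endpoint of $R$ in the response variable. We may assume $Pu=0$. Then $Pu_l=0$ and $\|u_l\|_2\le2\|u\|_2$.

Given $\mathbf X=\mathbf x\in\Omega$, the variable $F(Y|\mathbf x)$ is uniform on $[0,1]$. For $l\ge1$, $\varphi_l$ vanishes unless this variable falls in the dyadic interval of length $2^{1-l}$ that contains $F(y_0|\mathbf x)$. Hence, for every $l$,
$$|\varphi_l|\le\mathbb 1_B(\mathbf x),\qquad P|\varphi_l|\le C2^{-l}|B|.$$

Let $l\le n$. Given $\mathbf x\in\Omega$, the function $u_l$ is constant on each of $2^l$ equally likely events. So $u_l^2\le2^l\bar u(\mathbf x)$, where $\bar u=E_0(u_l^2)$. This also holds off $\Omega$, where $\bar u$ is constant. By (A2), and because $\mathbb P(\mathbf X_1\notin\Omega)>0$,
$$\mathbb E[\mathbb 1_B(\mathbf X_i)\bar u(\mathbf X_j)]\le C|B|\Big(\int_\Omega\bar u\,d\mathbf x+\bar u|_{\Omega^c}\Big)\le C|B|\,\|u\|_2^2.$$
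The Cauchy–Schwarz inequality then gives
$$\big|\mathbb E\varphi_l(\xi_i)u_l(\xi_j)\big|^2\le P|\varphi_l|\cdot2^l\,\mathbb E[\mathbb 1_B(\mathbf X_i)\bar u(\mathbf X_j)]\le C|B|^2\|u\|_2^2.$$

For $l=n+1$, the covariance is at most $C\sqrt{|B|/M}\,\|u\|_2\le C(|B|+1/M)\|u\|_2$ in absolute value. Summing over $l$ ends the proof. □

### 4.4. Proof of Proposition 1

Let $M_k=2^{2^k}$. We construct the $\xi_i^*$ on the blocks $(M_{k-1},M_k]$, one after another. Finitely many initial terms are drawn from $P$ independently of everything else.

Fix a large $k$. Put $M=M_k$, $n=2^k$ and $m=m_{M_{k-1}}$, so that $\rho(m)\le M^{-(5d+16)}$. Use the grid of order $M$, and let
$$\mathcal I=(M_{k-1}+m,M],\qquad\Xi=(c_i)_{i\le M_{k-1}}.$$
The indices of the block outside $\mathcal I$ change any count by at most $m$. If $\mathcal I$ is empty, we draw the whole starred block independently.

*Encoding.* Consider all products $I'\times B'\times J'$ in which:

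- $I'$ is a dyadic interval of integers in $(0,M]$;
- $B'\subset\Omega$ is a product of dyadic intervals with lengths in $[1/M,1]$;
- $J'$ is the union of the response intervals whose ranks lie in a dyadic interval.

Their number is $\kappa\le CM^{d+2}$, and a point $(i,z)$ lies in at most $(n+1)^{d+2}$ of them. Let $\Phi_i(z)$ be the vector of their indicators at $(i,z)$, divided by $2(n+1)^{(d+2)/2}$. For $i\in\mathcal I$ put $T_i=\Phi_i(\xi_i)-P\Phi_i$. Then $|T_i|\le1$, and $T_i$ is a function of $c_i$.

For $N'\le M$ and a grid set $R$, the set $(0,N']\times R$ is a disjoint union of at most $Cn^{d+2}$ such products. So there is a vector $w$ with
$$\langle w,\Phi_i\rangle=\mathbb 1_{i\le N'}\mathbb 1_R,\qquad|w|\le Cn^{d+2}.$$
Let $\mathcal W$ contain one such vector for each pair $(N',R)$. Then $|\mathcal W|\le CM^{2d+2}$.

*The hypotheses of Lemma 2.* Apply Lemma 1 with $\chi=(c_i,c_j)$, $M'\le CM^{2d+2}$ and $\delta=M^{-d-5}$. This gives $\varepsilon\le CM^{-d-3}$. Define $A$ by
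$$w^\top Au=\sum_{i,j\in\mathcal I,\ 0<|i-j|\le m}A_{ij}\big(\langle w,\Phi_i\rangle,\langle u,\Phi_j\rangle\big).$$
By Lemma 3, $A+A^\top$ is as required. Also $u^\top Du=\sum_j\operatorname{var}\langle u,\Phi_j(\xi_j)\rangle$. Lemma 3 and the Cauchy–Schwarz inequality, applied for each of the $2m$ lags, give
$$[w]_A\le Cmn\sqrt{N'}\,(|B|+1/M)\qquad(w\in\mathcal W).$$
With $q=(2d+5)\log M$, Lemma 2 provides a vector $G$ independent of $\Xi$, with exceptional probability at most $CM^{-1/2}$.

*The starred block.* Apply Lemma 2 also to an i.i.d. block with law $P$, taking $m=1$, $\varepsilon=0$, $A=0$ and $\Xi$ constant. The matrix $D$ is unchanged. This gives a joint law for an i.i.d. block and a $\mathcal N(0,D)$ vector. Draw the starred block from its conditional law given that this vector equals $G$. The result is i.i.d. with law $P$ and is independent of $\Xi$.

Stage $k$ can be realised as a function of $(c_i)_{i\le M}$ and a new independent uniform variable $\upsilon_k$. Since the grids are nested, the earlier starred blocks are functions of $\Xi$ and $(\upsilon_l)_{l<k}$. The new block is independent of this pair. Hence the whole sequence $(\xi_i^*)$ is i.i.d.

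*The error.* The vector $G$ and the centring terms cancel when the two sums are subtracted. By the Borel–Cantelli lemma, a.s. for all large $k$, all $N'\le M_k$ and all grid sets $R$,
$$\Big|\sum_{M_{k-1}<i\le N'}\big(\mathbb 1_R(\xi_i)-\mathbb 1_R(\xi_i^*)\big)\Big|\le C\big(m^2n^{d+4}+mn^{3/2}\sqrt{N'}\,|B|\big).\tag{10}$$
For general $R\in\mathcal R$, the left side is at most the larger of its values at $R^\pm$, plus $\nu_M^*(R^+\setminus R^-)$. By (2) and (3), the last quantity is at most $Cn$. So (10) holds on all of $\mathcal R$.

Finally, let $M_{k-1}<N\le M_k$ and sum (10) over the blocks up to $k$. In each block $m\le m_N$, and the values of $n$ double up to $2^k\le CL$. The finitely many exceptional blocks add a random constant, which is absorbed for large $N$. □

**LEMMA 4–** *Under (A1), (A2) and (A4), a.s. for all large $N$ and all $R\in\mathcal R$ with $|B|\le N^{-1/2}$,*
$$|\nu_N(R)-NP(R)|\le C\big(\sqrt{N|B|L}+L\big).$$

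### 4.5. Proof of Lemma 4

Take the grid with $N\le M<2N$. By (2) it suffices to treat grid sets with $|B|\le2N^{-1/2}$. Cut $[1,N]$ into blocks of length $m=\lceil C_1L\rceil$, the last possibly shorter. Let $\chi$ be the number of visits to $R$ in one block.

Use Lemma 1 with $\delta=M^{-2d-6}$. For $C_1$ large, the joint law of the counts in the even blocks is within $CM^{-2d-3}$ of the product of its marginals. The same holds for the odd blocks.

By (A2), $\mathbb P(\chi\ge1)\le Cm|B|$ and $\mathbb P(\chi\ge2)\le Cm^2|B|^2$. Fix a constant $\lambda_0\in(0,1]$ with $\lambda_0m\le L/4$. Then
$$\mathbb E\chi^2e^{\lambda_0\chi}\le Cm|B|+Cm^4N^{1/4}|B|^2\le Cm|B|.$$
Since $e^z\le1+z+z^2e^{|z|}$, we get $\mathbb Ee^{\lambda(\chi-\mathbb E\chi)}\le\exp(C\lambda^2m|B|)$ for $|\lambda|\le\lambda_0$.

Apply Chernoff's bound under the two product laws, with $|\lambda|=\min\big(\lambda_0,\sqrt{L/(N|B|)}\big)$. If the constant in the statement is large enough, the bound fails for a given grid set with probability at most $CN^{-2d-3}$. A union bound and the Borel–Cantelli lemma end the proof. □

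### 4.6. Proof of Theorem 1

Write $h=h_K$, and put
$$g_0(\mathbf z,t)=K_d\big((\mathbf x-\mathbf z)/h\big),\qquad g(\mathbf z,t)=g_0(\mathbf z,t)\int\mathbb 1_{t\le y-h_Hu}\,dH(u).$$
Then $F_N(y|\mathbf x)=\nu_N(g)/\nu_N(g_0)$.

On $[-1,1]$, $K$ is a difference of bounded monotone functions. It is therefore an integral of indicators of subintervals against a finite signed measure. So $g$ and $g_0$ are integrals of indicators of sets $R\in\mathcal R$ with $|B|\le(2h)^d$, against signed measures of total variation at most $C$. Proposition 1 gives
$$|\nu_N(g)-\nu_N^*(g)|+|\nu_N(g_0)-\nu_N^*(g_0)|\le CNh^dr_N.$$

Let $C_2$ be a large constant. If $Nh^d\le C_2L$, then $r_N\ge1/C_2$ and there is nothing to prove. Otherwise, (3) and $Pg_0\asymp h^d$ give $\nu_N^*(g_0)\asymp Nh^d$. We conclude with the elementary inequality
$$\Big|\frac\alpha s-\frac{\alpha'}{s'}\Big|\le\frac{|\alpha-\alpha'|+|s-s'|}{s'}\qquad(0\le\alpha\le s,\ s'>0),\tag{11}$$
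which also holds for $s=0$ by our convention. □

### 4.7. Proof of Corollary 1

We have
$$h^{-d}Pg=\iint K_d(\mathbf z)F_1(\mathbf x-h\mathbf z,y-h_Hu)\,d\mathbf z\,dH(u),$$
and a similar formula for $Pg_0$ with $v$ in place of $F_1$. For small bandwidths, (A5) and Taylor's formula give $|Pg/Pg_0-F(y|\mathbf x)|\le C(h^2+h_H^2)$.

The claim is trivial if $Nh^d\le L$, so assume the contrary. By (3), (11) and the representation in Section 4.6,
$$|F_N^*(y|\mathbf x)-Pg/Pg_0|\le C\sqrt{L/(Nh^d)}.\tag{12}$$
If $(2h)^d\le N^{-1/2}$, Lemma 4 gives (12) for $F_N$ in the same way.

If $(2h)^d>N^{-1/2}$, then
$$r_N\le CL^{d+6}N^{-1/2}\le CN^{-2/(d+4)}\le C\big((Nh^d)^{-1/2}+h^2\big).$$
In this case Theorem 1 and (12) give the result. □

### 4.8. Proof of Corollary 2

Choose $\eta>0$ with $[a-3\eta,b+3\eta]\subset J$, and let $J_0=[a-2\eta,b+2\eta]$. Since $r_N\to0$, we have $L/(Nh^d)\to0$. The bias bound and (12) do not use (A4), and they give $F_N^*\to F$ uniformly on $\Omega_0\times J_0$. By (A6), for large $N$ all the quantiles $q^*=q^*_{p,N}(\mathbf x)$ under consideration lie in $[a-\eta,b+\eta]$.

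Let $y$ and $y+\Delta$ lie in $J_0$, with $\Delta>0$. By (A6), the increment of $g$ between these points has mean at least $ch^d\Delta$. It is also an integral, against a signed measure of bounded total variation, of indicators of sets $R\setminus R'$ of probability at most $Ch^d\Delta$. So (3) gives
$$F_N^*(y+\Delta|\mathbf x)-F_N^*(y|\mathbf x)\ge c\Delta-C\sqrt{\frac{\Delta L}{Nh^d}}-\frac{CL}{Nh^d}\ge\frac c2\Delta-Cr_N.$$
Take $\Delta=C_3r_N$ with $C_3$ large. By Theorem 1,
$$F_N(q^*+\Delta|\mathbf x)\ge F_N^*(q^*|\mathbf x)\ge p,\qquad F_N(q^*-2\Delta|\mathbf x)\le F_N^*(q^*-\Delta|\mathbf x)<p.$$
Hence $|q_{p,N}(\mathbf x)-q^*|\le2\Delta$. □

### 4.9. Proof of Theorem 2

Let $k=\lfloor1/(2h)\rfloor$, and let $\mathbf x_j$ run over $\{h,3h,\dots,(2k-1)h\}^d$. The windows $\mathbf x_j+[-h,h]^d$ have disjoint interiors. Put $\bar H=\mathbb EH(-Y_1/h_H)$, $e_i=H(-Y_i/h_H)-\bar H$, and
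$$\Lambda_N=\frac{\sqrt N}{k^d}\sum_j\big(F_N(0|\mathbf x_j)-\bar H\big),\qquad\omega(\mathbf z)=\frac{3^d}{(kh)^d}\sum_jK_d\Big(\frac{\mathbf x_j-\mathbf z}h\Big).$$
The function $\omega$ is bounded uniformly in $N$. Moreover $\mathbb E\omega(\mathbf X_1)=1$ and $\mathbb E\omega^2(\mathbf X_1)\to6^d\int K_d^2=:4\varsigma^2$.

By Bernstein's inequality, the denominators of $F_N(\cdot|\mathbf x_j)$ equal $3^{-d}Nh^d(1+o_{\mathbb P}(1))$, uniformly in $j$. So, with probability tending to one,
$$\Lambda_N=N^{-1/2}\sum_{i\le N}\omega(\mathbf X_i)(1+o_i)e_i,$$
where the $o_i$ depend only on the covariates and $\max_i|o_i|\to0$ in probability. The $e_i$ are centred, bounded, 1-dependent and independent of the covariates. The contribution of the $o_i$ therefore has conditional variance at most $C\max_io_i^2$, and is negligible.

Since $Y_1$ and $Y_2$ have correlation $1/2$, we have $\mathbb P(Y_1\le0,Y_2\le0)=1/3$. Thus $\operatorname{var}e_1\to1/4$ and $\operatorname{cov}(e_1,e_2)\to1/12$. The central limit theorem for bounded 1-dependent arrays, applied to each sample, gives
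$$\Lambda_N\Rightarrow\mathcal N(0,\varsigma^2+1/6),\qquad\Lambda_N^*\Rightarrow\mathcal N(0,\varsigma^2).$$
For every coupling,
$$\mathbb P(\Lambda_N-\Lambda_N^*>c)\ge\mathbb P(\Lambda_N>1+c)-\mathbb P(\Lambda_N^*>1),$$
and the right side has a positive limit for small $c$. Since $|\Lambda_N-\Lambda_N^*|\le\sqrt N\,\mathcal D_N$, this proves (i).

In case (ii), with probability tending to one, every $F_N(\cdot|\mathbf x_j)$ and $F_N^*(\cdot|\mathbf x_j)$ is the empirical df of between $1$ and $CNh^d$ distinct points. On the event $\Lambda_N-\Lambda_N^*>c$, these two functions differ for some $j$, so their sets of jump points differ. One of them then jumps by at least $1/(CNh^d)$ at a point where the other is continuous. Hence $\mathcal D_N\ge1/(2CNh^d)$ on the same event, which proves (ii). □

## Bibliographie

ADJOUDJ L., TATACHAK A., *Some properties of a kernel conditional quantile estimator for associated data.*

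AMBROSIO L., GIGLI N., SAVARÉ G., *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* 2nd ed., Birkhäuser, 2008.

ANDREWS D.W.K., Non-strong mixing autoregressive processes. *J. Appl. Probab.* 21 (1984) : 930–934.

BONIS T., Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* 178 (2020) : 827–860.

BULINSKI A., SHASHKIN A., *Limit Theorems for Associated Random Fields and Related Systems.* World Scientific, 2007.

CATTANEO M.D., YU R., Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191 (2024).

CHATTERJEE S., A new approach to strong embeddings. *Probab. Theory Related Fields* 152 (2012) : 231–264.

DEDECKER J., MERLEVÈDE F., RIO E., Strong approximation of the empirical distribution function for absolutely regular sequences in $\mathbb R^d$. *Electron. J. Probab.* 19 (2014), no. 9.

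EINMAHL U., MASON D.M., An empirical process approach to the uniform consistency of kernel-type function estimators. *J. Theoret. Probab.* 13 (2000) : 1–37.

EINMAHL U., MASON D.M., Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* 33 (2005) : 1380–1403.

ESARY J., PROSCHAN F., WALKUP D., Association of random variables, with applications. *Ann. Math. Statist.* 38 (1967).

FANG X., KOIKE Y., From $p$-Wasserstein bounds to moderate deviations. *Electron. J. Probab.* 28 (2023); arXiv:2205.13307.

LEDOUX M., NOURDIN I., PECCATI G., Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25 (2015) : 256–306.

MASRY E., Multivariate probability density estimation for associated processes: strong consistency and rates. *Statist. Probab. Lett.* 58 (2002) : 205–219.

MATOUŠEK J., NIKOLOV A., TALWAR K., Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.* (2020) : 751–780.

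NEUMANN M.H., Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. *Ann. Statist.* 26 (1998) : 2014–2048.

NEUMANN M.H., KREISS J.-P., Regression-type inference in nonparametric autoregression. *Ann. Statist.* 26 (1998) : 1570–1613.

TROPP J.A., User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012) : 389–434.
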